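# On the Exact Tradeoff Between Overlap and Rank in Convolutional Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharir and Shashua showed that a Convolutional Arithmetic Circuit (ConvAC) with filters as large as its input attains maximal matricization rank under every balanced partition of its $N$ pixels. Their network reads an average pixel about $N/4$ times. We ask what can be attained when an average pixel is read only $\kappa$ times, allowing any depth and any connectivity. For integer $\kappa$, and any growing but subexponential number of channels, the optimal log-rank under the worst balanced partition is asymptotically a fraction
$$1-2\left(1-2^{-1/\kappa}\right)^{\kappa}$$
of the maximum. We obtain the corresponding formula for all real $\kappa\ge1$ and all partition sizes. An ordinary convolution followed by randomly wired, non-overlapping pooling is optimal for its overlap, and a single $2\times2$ convolution already reaches $99.87\%$. We also find the least overlap that gives exactly maximal rank. It is $(1+o(1))\ln N/\ln\ln N$ in general, and $\Theta((\ln N/\ln\ln N)^2)$ if the pooling is done in one layer.

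## 1 Introduction

A standard measure of how strongly a network can couple two parts of its input is the rank of a matrix. Its rows are indexed by the values of one part, its columns by the values of the other, and its entries are the network's outputs. For ConvACs (Cohen et al., 2016), two architectural attributes are known to affect this rank. The *pooling geometry* selects the partitions that receive a high rank (Cohen and Shashua, 2017). *Overlap* between windows can raise the rank exponentially for a partition that the geometry neglects (Sharir and Shashua, 2018).

A non-overlapping network with a balanced pooling tree always has a balanced partition of low rank. To measure what overlap adds to a free choice of geometry, one should therefore examine the *worst* partition. Sharir and Shashua do this in their Theorem 2. They consider $N=H^2$ pixels, each taking $M$ values, and show that an $H\times H$ filter with unit stride gives rank $M^{N/2}$ under all balanced partitions. They also note that the effect of combining overlap with other geometries is unknown.

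This leaves a wide range between reading each pixel once and reading it on the order of $N$ times. We ask two questions about that range. **How large can the rank under the worst partition be, for a given amount of overlap?** And **how little overlap suffices to make every rank maximal?**

We answer both with matching upper and lower bounds. The first answer is an explicit curve, which no architecture of any depth exceeds and which a single overlapping layer attains. The curve approaches its maximum faster than exponentially in the overlap. The second answer lowers the overlap of Sharir and Shashua's construction from about $N/4$ to $(1+o(1))\ln N/\ln\ln N$, using the same $M$ channels, and the leading constant is optimal.

## 2 ConvACs of Arbitrary Geometry

We use the Generalized Convolutional layer of Sharir and Shashua with product pooling, and allow windows to be arbitrary sets.

An *architecture* is a finite directed acyclic graph whose nodes are the *pixels* $[N]$ and a set of *units*. Pixels have no incoming edges. One unit is the *root*, and every node has a directed path to it. The in-neighbors of a unit form its *window*. Pixel $i$ holds a representation vector $\mathbf y_i\in\mathbb R^M$, where $M\ge2$. A unit $v$ with $D_v$ channels computes
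$$\mathbf y_v=\bigodot_{u\in\mathrm{window}(v)}\left(W_{uv}\mathbf y_u+\mathbf b_{uv}\right)\in\mathbb R^{D_v}.$$
Here $\odot$ is the entrywise product, and an empty product is the all-ones vector. The output $h$ is a linear combination of the root's channels. The *width* is $D=\max_vD_v$. Weights are unshared unless stated otherwise.

Most of our constructions have the following form. A *first layer* is a list of $n_0$ units whose windows are nonempty sets of pixels. Let $n$ be the least power of $4$ with $n\ge n_0$, and add $n-n_0$ units with empty windows. *Random pooling* places these $n$ units on a $\sqrt n\times\sqrt n$ grid by a uniformly random bijection, and then applies $\log_4n$ ordinary non-overlapping $2\times2$ layers. The units thus form a complete $4$-ary tree. The bijection is drawn once and is part of the architecture.

Our main example of a first layer is an $R\times R$ convolution of an $H\times H$ image, with stride $S$ dividing $R$. We use full zero padding, meaning that every window which meets the image is kept. Each pixel then lies in exactly $(R/S)^2$ windows.

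As in Sharir and Shashua's Theorem 2, extra channels remove the need for unshared weights.

**Proposition 1.** *A convolution followed by random pooling, with $nD$ channels and weights shared within each layer, realizes every function of the same network with $D$ channels and unshared weights.*

*Proof.* Give each layer one block of $D$ channels for each of its units $v$. At every location, block $v$ applies the weights of $v$. In the first layer it uses bias $1$ at the positions that are padding for $v$. In later layers, it reads from its $t$-th input the block belonging to the $t$-th child of $v$. By induction, block $v$ at location $v$ equals $\mathbf y_v$. ∎

## 3 Analyzing Ranks Through Cuts

### 3.1 Preliminaries

Fix $M$ templates whose representation vectors are linearly independent. After an invertible linear change of the weights, these vectors are $\mathbf e_1,\dots,\mathbf e_M$. The *grid tensor* of the network has entries $h(\mathbf e_{d_1},\dots,\mathbf e_{d_N})$ for $d\in[M]^N$. Its *matricization* under a partition $(P,Q)$ of $[N]$ has rows indexed by $(d_i)_{i\in P}$ and columns indexed by $(d_i)_{i\in Q}$.

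Let $r(P)$ be the base-$M$ logarithm of the largest rank of this matrix over all choices of parameters. The minors are polynomials in the parameters, and there are finitely many partitions. Hence almost every choice of parameters attains $r(P)$ for all $P$ simultaneously. For $0<\alpha\le\frac12$ with $\alpha N$ an integer, define
$$r_{\min}(\alpha)=\min_{|P|=\alpha N}r(P).$$
This is at most $\alpha N$. An architecture has *full rank* if $r_{\min}(\frac12)=N/2$. Passing to a subset of the rows then gives $r(P)=\min\{|P|,|Q|\}$ for every partition.

Throughout, $N$ is even, and $M$ is fixed in asymptotic statements. We write $\bar w=\lceil\log_M(D+1)\rceil$.

### 3.2 Bounding the Rank via Cuts

In a *tree architecture*, every unit other than the root belongs to exactly one window. The units form a tree, while each pixel may be read by many units.

A *cut* colors the units red, blue or grey so that no red unit is adjacent to a blue one. Its *size* $s$ is the number of grey units. Given a cut, let $A$ be the set of pixels read by no blue unit, and $B$ the set of pixels read by no red unit. Define
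$$c_w(P)=\min_{\text{cuts}}\ \bigl(ws+|P\setminus A|+|Q\setminus B|\bigr).\tag{1}$$
We call the expression in parentheses the *cost* of the cut. The next lemma adapts the known relation between ranks and cuts (Cui et al., 2016; Levine et al., 2018) to repeated inputs. It is proved in app. A.2.

**Lemma 1.** *A tree architecture of width $D$ satisfies $r(P)\le c_{\bar w}(P)$. If all of its units have at least $M^w$ channels, for a positive integer $w$, then $r(P)\ge c_w(P)$.*

## 4 The Tradeoff Between Overlap and Rank

### 4.1 The Overlap of a Network

Let $k_i$ be the number of directed paths from pixel $i$ to the root. We define the *overlap* of an architecture as
$$\kappa=\frac1N\sum_{i=1}^Nk_i .$$
Non-overlapping networks have $\kappa=1$. In a tree architecture, $\kappa$ is the average number of windows that contain a pixel. For a stack of fully padded convolutions whose strides divide their filter sizes, it equals $\prod_l(R^{(l)}/S^{(l)})^2$. Unlike the total receptive field, it is defined for every geometry.

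Write $\kappa=k+\theta$ with $k=\lfloor\kappa\rfloor$. Let
$$f(p)=(1-\theta)p^k+\theta p^{k+1},$$
which is an increasing convex bijection of $[0,1]$. Define
$$\Phi_\kappa(\alpha)=\alpha-f\bigl(1-f^{-1}(1-\alpha)\bigr).\tag{2}$$
For integer $\kappa$, this is $\alpha-\bigl(1-(1-\alpha)^{1/\kappa}\bigr)^\kappa$.

### 4.2 Main Results

We begin with a bound that holds for every depth and connectivity.

**Theorem 1.** *Every architecture of overlap at most $\kappa$ and width $D$ satisfies*
$$r_{\min}(\alpha)\le N\Phi_\kappa(\alpha)+2(\kappa N)^{2/3}\,\bar w^{1/3}.$$

*Proof sketch.* Unroll the network into a tree, and remove a few units so that each remaining component reads few pixels. Color each component red with probability $p$. At least about $Nf(p)$ pixels then avoid the blue units, and at least about $Nf(1-p)$ avoid the red units. We choose the partition to agree with these two sets and optimize $p$. See app. A.3. ∎

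One overlapping layer suffices to match this bound.

**Theorem 2.** *Consider a first layer of overlap $\kappa$ in which every window has at most $\rho$ pixels and every pixel lies in $\lfloor\kappa\rfloor$ or $\lceil\kappa\rceil$ windows. Follow it by random pooling, and give every unit at least $M^w$ channels, where $w\ge2\rho$ is an integer. With probability at least $1-1/n$, for all $\alpha$,*
$$r_{\min}(\alpha)\ge N\Phi_\kappa(\alpha)-8\rho\kappa N\,\frac{\ln w+8}{w}.$$

*Proof sketch.* Under random pooling, any fixed cut colors the windows almost independently. It therefore performs no better than the random coloring used for Theorem 1. Choosing the best of all cuts of size $s$ gives some advantage, but the charge $ws$ in eq. (1) offsets nearly all of it. See app. A.4. ∎

**Corollary 1.** *Fix $\kappa\ge1$ and $\alpha$. Let $N\to\infty$ and $D\to\infty$ with $\log D=o(N)$. Then the maximum of $r_{\min}(\alpha)/N$, over all architectures of overlap at most $\kappa$ and width at most $D$, converges to $\Phi_\kappa(\alpha)$.*

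*For $\kappa=(R/S)^2$ with $S$ dividing $R$, the limit is attained with probability $1-o(1)$ by one $R\times R$ convolution of stride $S$ followed by random pooling. If $D/N\to\infty$, its weights may be shared.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 with $w=\lfloor\log_MD\rfloor$ to $\lfloor\kappa N\rfloor$ single-pixel windows spread evenly over the pixels, and use the continuity of eq. (2) in $\kappa$. For the convolution, take $\rho=R^2$. For shared weights, take $w=\lfloor\log_M(D/n)\rfloor$ and use Proposition 1. ∎

For balanced partitions, the attainable fraction of the maximal log-rank is as follows.

| Overlap $\kappa$ | $1$ | $3/2$ | $2$ | $3$ | $4$ ($2\times2$ filter) | $9$ ($3\times3$ filter) |
|---|---|---|---|---|---|---|
| $2\Phi_\kappa(\frac12)$ | $0$ | $0.472$ | $2\sqrt2-2\approx0.828$ | $0.982$ | $0.9987$ | $1-1.4\cdot10^{-10}$ |

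Both ingredients of the construction are needed. Without overlap, every geometry gives the fraction $0$. With the standard geometry, a convolution with a small filter also gives $0$.

To see the latter, take a corner-anchored $R\times R$ convolution of unit stride, as in Sharir and Shashua, followed by standard $2\times2$ pooling. Color the root grey, its two left subtrees red and its two right subtrees blue. For the left half $P$ of the image, Lemma 1 gives $r(P)\le(R-1)H+\bar w$.

The table also yields a separation. By Lemma 2 of Sharir and Shashua, a grid tensor with rank at least $T$ under all balanced partitions requires $T$ channels in a non-overlapping ConvAC, under any of the pooling geometries they consider. Take one $2\times2$ convolution with random pooling and a sufficiently large constant width. For almost all of its parameters, those networks need at least $M^{0.499N}$ channels to realize its grid tensor.

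We turn to the second question. Let
$$\Lambda=\frac{\ln N}{\ln\ln N}.$$

**Theorem 3.** *Fix $\varepsilon>0$.*

*(a) Every full-rank architecture with $\log D\le N^{o(1)}$ has overlap at least $(1-o(1))\Lambda$.*

*(b) Give each pixel $\lceil(1+\varepsilon)\Lambda\rceil$ single-pixel windows and apply random pooling, with $M$ channels in every unit. The architecture has full rank with probability $1-o(1)$.*

*(c) There is an absolute constant $w_0$ such that the same holds, with $M^{w_0}$ channels, when the first layer is a unit-stride convolution with $R=\lceil\sqrt{(1+\varepsilon)\Lambda}\,\rceil$.*

*Proof sketch.* Part (a) is a pigeonhole argument. For (b) and (c), a loss of rank requires a small cut for which $B$ contains a quarter of the pixels and $|A|$ exceeds the charge for the cut. We replace the cut by one near the top of the tree, where there are far fewer possibilities. If the new cut has many red leaves, then $B$ is too small. If it has few, then $A$ is too small. See app. A.5. ∎

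The threshold depends on the depth of the pooling. Call an architecture *shallow* if it consists of a first layer and a root that pools all of its units.

**Theorem 4.** *Suppose $D\ge M$ and $\log D\le(\ln N)^{O(1)}$. The least overlap of a shallow full-rank architecture of width at most $D$ is $\Theta(\Lambda^2)$.*

*Proof sketch.* A pooling tree groups the same windows at every scale. A shallow network needs separate windows for each of $\Theta(\Lambda)$ scales, and each scale needs overlap $\Theta(\Lambda)$. See app. A.6. ∎

The same proof applies to restricted Boltzmann machines. These compute
$$\psi(d)=e^{\sum_ia_id_i}\prod_v\left(1+e^{b_v+\sum_i\omega_{vi}d_i}\right),\qquad d\in\{0,1\}^N.$$

**Corollary 2.** *The least number of nonzero weights $\omega_{vi}$ with which $\psi$ can have maximal rank under every partition is $\Theta(N\Lambda^2)$.*

## 5 Discussion

For a given overlap, the optimal rate is attained by placing all of the overlap in the first layer and wiring the rest of the network at random. The missing fraction of the log-rank is at most $2(\ln2/\kappa)^\kappa$ for integer $\kappa$, so a small overlap provides nearly all of it. Removing the remaining deficit requires unbounded overlap, and here deep pooling has a quadratic advantage over shallow pooling.

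The closest earlier result is Theorem 2 of Sharir and Shashua (2018). Levine et al. (2019) extended that paper's lower bounds to contiguous subsystems in the standard geometry. Chen et al. (2018) bounded the ranks of Boltzmann machines through graph separators. For random quantum circuits, Shou and Vikram (2026) obtain volume-law entanglement across all cuts at depth three, using expander graphs.

The rank under the worst partition is also a tool of arithmetic complexity (Raz, 2009). Kayal et al. (2016) showed that a sum of two read-once oblivious branching programs can require width $2^{\Omega(N)}$ in every variable order. This anticipates the positivity of the rate at bounded overlap, whose optimal value we determine.

Several of our arguments have precedents in that literature. Randomly dividing the pieces of a computation between two sides, as in Theorem 1, appears in Beame et al. (2001). Theorem 3(a) follows the averaging argument of Anderson et al. (2016, Theorem 4.3), and parts (b) and (c) show that its conclusion is sharp for ConvACs. Theorem 4 follows the scale-by-scale method used for depth-two superconcentrators (Radhakrishnan and Ta-Shma, 2000) and for depth-two encoding circuits, where Gál et al. (2013) found the same order $N\Lambda^2$.

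Our results concern exact ranks and give no bounds on singular values. The geometries are random rather than explicit, and the widths needed for Theorems 2 and 3(c) are far beyond practical values. Finally, $\kappa$ grows exponentially with the number of overlapping layers, so the upper bounds say most about networks with few such layers.

## Appendix A Deferred Proofs

### A.1 Preliminaries

We use three standard inequalities (see Boucheron et al., 2013). Suppose $X$ is a function of independent variables, and changing the $j$-th variable changes $X$ by at most $c_j$. Then
$$\operatorname{Var}X\le\frac14\sum_jc_j^2,\qquad \Pr[X\ge\mathbb EX+t]\le\exp\left(-\frac{2t^2}{\sum_jc_j^2}\right).\tag{3}$$
In addition, a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

**Claim 1.** *Let $G(p)=(\alpha-f(p))_++(1-\alpha-f(1-p))_+$. Then $\min_{0\le p\le1}G(p)=\Phi_\kappa(\alpha)$.*

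*Proof.* Put $p_1=1-f^{-1}(1-\alpha)$ and $p_2=f^{-1}(\alpha)$. Since $f(p)\le p$ and $\alpha\le\frac12$, we have $p_1\le\alpha\le p_2\le1-p_1$. The function $G$ decreases on $[0,p_1]$ and increases on $[p_2,1]$.

On $[p_1,p_2]$ it equals $1-f(p)-f(1-p)$. This expression is concave and symmetric about $\frac12$, so its minimum over $[p_1,1-p_1]$ is attained at $p_1$. Thus $\min G=G(p_1)=\alpha-f(p_1)$. ∎

The *load* of a unit is the number of pixels in its window. The load of a set of units is the sum of their loads.

**Claim 2.** *For every architecture there is a tree architecture, with the same width and the same numbers $k_i$, that realizes all of its functions. If the overlap is at most $\kappa$, then for every $g>0$ one can delete at most $\kappa N/g$ units from this tree so that each remaining component has load at most $g$.*

*Proof.* Make one copy of each unit for each of its paths to the root, keeping its weights. Pixel $i$ is now read by $k_i$ units, so the total load is at most $\kappa N$.

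While the remaining tree has load greater than $g$, choose a lowest unit whose subtree has load greater than $g$. Delete it and set aside the subtrees of its children, each of which has load at most $g$. Every step removes more than $g$ of the load. ∎

**Claim 3.** *For $1\le s\le m$, the complete $4$-ary tree with $m$ leaves has at most $(128m/s)^s$ cuts of size at most $s$.*

*Proof.* The tree has at most $4m/3$ nodes, so there are at most $(4em/(3s))^s$ choices of the grey set. Deleting it leaves at most $4s+1$ components, each of a single color. There are at most $2^{4s+1}\le32^s$ such colorings. ∎

**Claim 4.** *Let $k\ge1$ be an integer. Consider a family of sets of pixels, each of size at most $N/(4k)$, with total size at most $kN$. Suppose every pixel of $I\subseteq[N]$ lies in at most $k$ of the sets. Then there is $A^*\subseteq I$ with $|A^*|\ge|I|/(25k)^k$ such that the sets meeting $A^*$ have total size at most $N/4$.*

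*Proof.* Start with each set in its own group. Merge two groups whenever their combined total size is at most $N/(4k)$. At the end, at most one group has total size at most $N/(8k)$, so there are at most $9k^2$ groups. Add empty groups to make exactly $9k^2$.

Assign to each pixel of $I$ a choice of $k$ groups that include all of its sets. There are $\binom{9k^2}{k}\le(25k)^k$ choices. Let $A^*$ be the pixels with the most frequent one. ∎

### A.2 Proof of Lemma 1

*Upper bound.* Add to each unit a channel $0$ with constant value $1$, which absorbs the biases. Since the units form a tree, expanding all products gives
$$h=\sum_{(c_v)}a(c_{\mathrm{root}})\prod_{\text{tree edges }uv}g_{uv}(c_u,c_v)\prod_{v\text{ reads }i}g_{iv}(d_i,c_v)$$
for some functions $a,g_{uv},g_{iv}$. Each $c_v$ ranges over $\{0,\dots,D_v\}$.

Fix the values of the pixels in $X=(P\setminus A)\cup(Q\setminus B)$. This selects one of $M^{|X|}$ blocks of the matricization. Within this block, split the sum according to the values $c_v$ at the grey units, which gives at most $(D+1)^s$ terms.

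In each term, no factor involves both a variable from the red units or $P\cap A$ and a variable from the blue units or $Q\cap B$. The term is therefore a function of the row times a function of the column. The total rank is at most $M^{|X|}(D+1)^s$.

*Lower bound.* Form a flow network with arcs from each pixel of $P$ to the units that read it, in both directions along tree edges, and from each unit to the pixels of $Q$ that it reads. The sources are $P$ and the sinks are $Q$. Give pixels capacity $1$ and units capacity $w$.

Suppose a set $X$ of pixels and a set $Z$ of units together meet every path from $P$ to $Q$. Color $Z$ grey, color red the units reachable from $P\setminus X$ while avoiding $Z$, and color the rest blue. This is a cut with $P\setminus X\subseteq A$ and $Q\setminus X\subseteq B$. Hence $|X|+w|Z|\ge c_w(P)$.

By the integral max-flow min-cut theorem, there are $\nu\ge c_w(P)$ simple paths with distinct endpoints $p_j\in P$ and $q_j\in Q$, such that each unit lies on at most $w$ of them.

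Let $J_v$ be the set of paths through $v$. Index channels of $v$ by the maps $\sigma:J_v\to[M]$, and ignore any surplus channels. Choose the factors of channel $\sigma$ as follows.

- A child unit $u$ contributes the sum of those of its channels that agree with $\sigma$ on $J_u\cap J_v$.
- A pixel $i$ contributes $\mathbf 1[d_i=\sigma(j)]$ if path $j$ uses the arc between $i$ and $v$. Otherwise it contributes $1$.

Let the output be the sum of the indexed channels of the root. On expansion, $h$ counts the labelings that are constant along each path and agree with both of its endpoints. Thus $h=\prod_{j=1}^\nu\mathbf 1[d_{p_j}=d_{q_j}]$, whose matricization has rank $M^\nu$. ∎

### A.3 Proof of Theorem 1

Apply Claim 2 with $g=(\kappa N)^{1/3}\bar w^{2/3}\ge1$, and color the deleted units grey. Let $p$ minimize $G$. Independently color each component red with probability $p$, and blue otherwise.

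Every pixel is read by some unit, so $A\cap B$ consists of the pixels read only by grey units. Independently assign each of these pixels to $A$ alone with probability $p$, and to $B$ alone otherwise. This gives disjoint sets $A^\circ\subseteq A$ and $B^\circ\subseteq B$.

Pixel $i$ belongs to $A^\circ$ with probability at least $p^{k_i}$. The piecewise linear interpolation of the sequence $p^j$ is convex and nonincreasing, and its value at $\kappa$ is $f(p)$. Jensen's inequality gives $\mathbb E|A^\circ|\ge Nf(p)$. In the same way, $\mathbb E|B^\circ|\ge Nf(1-p)$.

Recoloring a component changes either cardinality by at most its load, which is at most $g$. Reassigning a pixel changes it by at most $1\le g$, and each such pixel contributes to the load of the grey units. Thus $\sum_jc_j^2\le g\kappa N$ in eq. (3), and both standard deviations are at most $\frac12\sqrt{g\kappa N}$. Consequently some outcome satisfies
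$$(\alpha N-|A^\circ|)_++((1-\alpha)N-|B^\circ|)_+\le NG(p)+\sqrt{g\kappa N}.$$

Since the two sets are disjoint, there is a partition with $|P|=\alpha N$ in which $P$ contains $\min\{\alpha N,|A^\circ|\}$ pixels of $A^\circ$ and $Q$ contains $\min\{(1-\alpha)N,|B^\circ|\}$ pixels of $B^\circ$. Lemma 1 and Claim 1 give
$$r(P)\le N\Phi_\kappa(\alpha)+\sqrt{g\kappa N}+\frac{\bar w\kappa N}{g}.$$
Each of the last two terms equals $(\kappa N)^{2/3}\bar w^{1/3}$. ∎

### A.4 Proof of Theorem 2

Put $V=\kappa N$, so that $V/\rho\le n\le4V$. We regard the tree and its cuts as fixed, and the placement of windows on its leaves as random. A cut of size $0$ has one color and costs $|P|$ or $|Q|$. A cut of size greater than $n$ costs more than $N$. It remains to treat sizes $1\le s\le n$.

Fix such a cut, with $pn$ red leaves. Let $A_0$ be the set of pixels all of whose windows lie on red leaves. A pixel of $A\setminus A_0$ has a window on a grey leaf, so $|A|\le|A_0|+\rho s$.

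Suppose first that each window is red independently with probability $p$. Then $\mathbb E|A_0|=Nf(p)$ and $\mathbb E|B|=Nf(1-p)$. One window changes either quantity by at most its size, and the squared sizes sum to at most $\rho V$.

The actual distribution is obtained by conditioning on exactly $pn$ red windows. This event has probability at least $1/(n+1)$, because $pn$ is a mode of the binomial distribution. By eq. (3), the inequalities
$$|A_0|\le Nf(p)+t,\qquad |B|\le Nf(1-p)+t\tag{4}$$
both hold except with probability $2(n+1)e^{-2t^2/(\rho V)}$.

Let $L_s=s\ln(128n/s)$, which is at least $\ln(128n)$, and take $t=t_s=\sqrt{2\rho VL_s}$. By Claim 3, eq. (4) holds for all cuts of sizes $1,\dots,n$ except with probability
$$\sum_{s=1}^n2(n+1)e^{-3L_s}\le\frac{2n(n+1)}{(128n)^3}\le\frac1n .$$

Assume that it does. For any $P$ with $|P|=\alpha N$, a cut of size $s$ costs at least
$$ws+(\alpha N-|A|)_++((1-\alpha)N-|B|)_+\ \ge\ NG(p)+(w-\rho)s-2t_s\ \ge\ N\Phi_\kappa(\alpha)+\frac{ws}2-2t_s .$$
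The inequality $\ln z\le2\ln w+z/w^2$, applied to $z=512V/s$, gives $L_s\le2s\ln w+512V/w^2$. Therefore
$$2t_s\le4\sqrt{\rho Vs\ln w}+\frac{64\sqrt\rho\,V}{w}\le\frac{ws}2+\frac{8\rho V\ln w}{w}+\frac{64\rho V}{w}.$$
The theorem follows from Lemma 1. ∎

### A.5 Proof of Theorem 3

From here on, $N$ is assumed sufficiently large.

**Part (a).** Let $k=\lceil\kappa\rceil$. Apply Claim 2 with $g=N/(4k)$, and color the at most $4k^2$ deleted units grey. At least $N/(k+1)$ pixels have $k_i\le k$. Apply Claim 4 to these pixels and to the sets read by the components. After passing to a subset, we have
$$|A^*|=\left\lceil\frac{N}{(k+1)(25k)^k}\right\rceil\le\frac N4 .$$

Color red the components that read a pixel of $A^*$, and color the others blue. Choose $P$ of size $N/2$ containing $A^*$ and all pixels read by red units. Then $A^*\subseteq A$ and $Q\subseteq B$, so $r(P)\le4k^2\bar w+N/2-|A^*|$. Full rank therefore requires
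$$N\le4k^2(k+1)(25k)^k\,\bar w.$$
Since $\bar w\le N^{o(1)}$, this gives $k\ge(1-o(1))\Lambda$.

The remaining parts use the following criterion.

**Claim 5.** *Suppose a tree architecture with at least $M^w$ channels in every unit does not have full rank. Then there are a cut of size $s\ge1$ and sets $A'\subseteq A$ and $B'\subseteq B$ with $ws<|A'|\le N/2$ and $|B'|>N/4$.*

*Proof.* By Lemma 1, some cut has cost less than $N/2$ under some balanced partition. Its size is nonzero, since a cut of one color costs $N/2$. The sets $A'=P\cap A$ and $B'=Q\cap B$ each have size at most $N/2$, and $|A'|+|B'|>N/2+ws$. Exchanging the colors and the two sides if necessary, we may assume $|A'|\le|B'|$. The stated bounds follow. ∎

**A reduction common to (b) and (c).** Let $w=1$ in (b) and $w=w_0$ in (c). We choose the integer $w_0\ge128$ so that
$$2^{21}\,\frac{\ln x}x\le x^{-1/2}\quad\text{for all }x\ge w_0 .\tag{5}$$
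In both parts $\kappa=(1+\varepsilon+o(1))\Lambda$, and so $\kappa\ln\kappa=(1+\varepsilon+o(1))\ln N$.

For each $1\le s<N/(2w)$, let $m$ be the least power of $4$ that is at least $\min\{\kappa s,n\}$, and put $x=m/s$. Then $x<4\kappa$. In (b) we have $n\ge\kappa N$, so $x\ge\kappa$. In (c) we have $N\le n\le8N$, so $x\ge\min\{\kappa,n/s\}\ge w_0$.

Call the $m$ subtrees rooted at depth $\log_4m$ *blocks*. Given a cut of size $s$, contract each block to one node. Color this node grey if the block contains a grey unit. Otherwise the block has a single color, which the node keeps. The result is a *coarse cut*: a cut of size at most $s$ in the tree with $m$ leaves. By Claim 3, there are at most $(128x)^s\le x^{2s}$ coarse cuts.

If the architecture does not have full rank, Claim 5 gives some $s$ and some coarse cut for which both of the following events occur.

- $E_1$: more than $N/4$ pixels have no window in a red block.
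- $E_2$: more than $ws$ pixels have all of their windows in red or grey blocks.

Call a coarse cut *heavy* if its red blocks contain at least $t_0=2^{15}n(\ln x)/x$ of the $n$ leaves, and *light* otherwise. The grey blocks contain at most $n/x$ leaves. Hence, for a light cut, the red and grey blocks together contain at most a fraction
$$p=2^{16}\,\frac{\ln x}{x}$$
of the leaves. Any $y$ specified windows all fall in these blocks with probability at most $p^y$.

It suffices to show that, with probability $1-o(1)$, no heavy cut satisfies $E_1$ and no light cut satisfies $E_2$.

**Part (b).** Here distinct pixels have disjoint sets of $\kappa$ windows. For a given $s$, the probability that some heavy cut satisfies $E_1$ is at most
$$x^{2s}\,2^N(1-t_0/n)^{\kappa N/4}\le\exp\left(N\ln x+N-2^{11}N\ln x\right)\le e^{-N}.$$
The probability that some light cut satisfies $E_2$ is at most
$$x^{2s}\binom Nsp^{\kappa s}\le(16\kappa^2Np^\kappa)^s.$$
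Since $\kappa\le x<4\kappa$, we have $p=\kappa^{-1+o(1)}$, so the base is $N^{-\varepsilon+o(1)}$ uniformly in $s$. Both bounds sum to $o(1)$ over $s$.

**Part (c), heavy cuts.** Here $\kappa=R^2$. Let $t\ge t_0$ be the number of leaves in red blocks, and reveal their windows one at a time. A pixel is *covered* once a revealed window contains it. Call a step *successful* if it covers at least $\kappa/64$ new pixels, or if at most $N/4$ pixels were uncovered before it.

All $\kappa$ windows of an uncovered pixel are still unrevealed. So if more than $N/4$ pixels are uncovered, the next window covers at least $\kappa N/(4n)\ge\kappa/32$ new pixels in expectation. It never covers more than $\kappa$. Each step is therefore successful with conditional probability at least $1/64$. Except with probability $e^{-t/512}$, there are at least $t/128$ successes.

Since $x<4\kappa$, we have $t_0\ge2^{13}N/\kappa$, and so $t/128\ge64N/\kappa$. Under $E_1$, every success covers at least $\kappa/64$ new pixels, so there are fewer than $64N/\kappa$ successes. Thus $\Pr[E_1]\le e^{-t_0/512}$.

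Also $s\le n/x$, so $x^{2s}\le e^{t_0/2^{14}}$. The sum over all heavy cuts and all $s$ is at most $Ne^{-8N/\kappa}=o(1)$.

**Part (c), light cuts.** Index the windows by their top-left corners in $\mathbb Z^2$. Suppose $E_2$ holds, and let $U$ be the set of pixels it describes. The windows meeting $U$ form the set
$$Y=U-\{0,\dots,R-1\}^2,$$
and all of them lie in red or grey blocks.

Let $j\ge1$ be the number of connected components of $Y$ under nearest-neighbor adjacency. Each square $i-\{0,\dots,R-1\}^2$ lies in one component, so the components induce a partition of $U$. Nonempty finite sets $X,X'\subset\mathbb Z^2$ satisfy $|X+X'|\ge|X|+|X'|-1$. Applying this to each component gives
$$|Y|\ge ws+j(\kappa-1).$$

There are at most $\binom nj32^y$ sets of $y$ windows with $j$ components. To specify one, choose a starting point in each component, choose the component sizes in at most $2^y$ ways, and traverse spanning trees in fewer than $2y$ steps, with four choices per step.

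Put $\eta=32p$. By eq. (5), $\eta\le x^{-1/2}\le\frac12$. For a given $s$, the probability that some light cut satisfies $E_2$ is at most
$$x^{2s}\sum_{j\ge1}\binom nj\,2\eta^{\,ws+j(\kappa-1)}\le2\cdot128^{-s}\left(\exp(n\eta^{\kappa-1})-1\right).\tag{6}$$

If $x\ge\kappa$, then $\eta=\kappa^{-1+o(1)}$, and $n\eta^{\kappa-1}=N^{-\varepsilon+o(1)}$ uniformly in $s$. These values of $s$ contribute $o(1)$ in total.

If $x<\kappa$, then $m=n$ and $s=n/x>n/\kappa$. In this case $n\eta^{\kappa-1}\le n\eta^2\le s$, so eq. (6) is at most $2(e/128)^s$. The sum over $s>n/\kappa$ is again $o(1)$. ∎

### A.6 Proofs of Theorem 4 and Corollary 2

**Upper bound.** Let $\gamma=\lceil(4\Lambda)^{1/3}\rceil$ and $k=\gamma^3$. For each $j=0,\dots,\lfloor\log_\gamma N\rfloor$, create a group of $m_j=\gamma^{j+2}$ first-layer units. In every group, each pixel chooses $k$ units independently and uniformly, and joins their windows. Units that remain empty are discarded at the end. The overlap is at most $k(1+\log_\gamma N)=O(\Lambda^2)$.

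With probability $1-o(1)$, the following two properties hold for every $j$.

(i) *Every set of $a$ pixels with $\gamma^j\le a<\gamma^{j+1}$ meets at least $2a$ windows of group $j$.* For a given $a$, the probability of failure is at most
$$\binom Na\binom{m_j}{2a}\left(\frac{2a}{m_j}\right)^{ka}\le\left[N\left(\frac{e\gamma^2}2\right)^2\left(\frac2\gamma\right)^k\right]^a .$$
The bracket is $N^{-1/3+o(1)}$, so the sum over $a$ is $o(1)$.

(ii) *Every set of more than $N/4$ pixels misses fewer than $z=\lceil8m_j/k\rceil$ windows of group $j$.* Since $z\le8N/\gamma+1$, the probability of failure is at most
$$2^N\binom{m_j}z(1-8/k)^{kN/4}\le2^Nk^ze^{-2N}\le e^{-N}.$$

Note that $z\le\gamma^j$. Thus, for any sets $A',B'$ with $|B'|>N/4$, at least $|A'|$ windows meet both. If $A'\subseteq A$ and $B'\subseteq B$ for some cut, all of these windows belong to grey units. Claim 5 with $w=1$ now shows that $M$ channels give full rank.

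**Lower bound.** Consider a shallow full-rank architecture. We may assume $\kappa\le(\ln N)^2$. Put $\lambda=\bar w(\ln N)^5$, and fix $T\in[N^{1/3},N^{2/3}]$. Call a window *small* if its size is at most $T/\lambda$, *large* if its size exceeds $T$, and *medium* otherwise. Let $\mu N$ be the total size of the medium windows. We show that $\mu=\Omega(\Lambda)$.

Let $k=\max\{1,\lceil4\mu\rceil\}$. Let $I$ be the set of pixels that lie in at most $k$ medium windows and in at most $4\kappa$ windows overall. By Markov's inequality, $|I|\ge N/2$.

Color the root and the units with large windows grey. Their number is $s\le2\kappa N/T$. Put
$$a=\lfloor2\bar w\kappa N/T\rfloor+1,$$
so that $\bar ws<a\le3\bar w\kappa N/T=o(N)$.

Suppose that $a\le N/(2(25k)^k)$. Claim 4, applied to the medium windows, gives a set $A^*\subseteq I$ of $a$ pixels whose medium windows have total size at most $N/4$. Its small windows have total size at most
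$$4\kappa aT/\lambda\le12\bar w\kappa^2N/\lambda=o(N).$$
Color red the units whose windows are small or medium and meet $A^*$, and color the remaining units blue. Choose $P$ of size $N/2$ containing $A^*$ and all red windows. Lemma 1 gives $r(P)\le\bar ws+N/2-a<N/2$, a contradiction.

Hence $(25k)^k>N/(2a)\ge T/(6\bar w\kappa)\ge N^{1/4}$, and so $\mu=\Omega(\Lambda)$. Finally, $\ln\lambda=O(\ln\ln N)$, so there are $\Omega(\Lambda)$ admissible values of $T$ whose intervals $(T/\lambda,T]$ are disjoint. Summing over them gives $\kappa=\Omega(\Lambda^2)$. ∎

**Proof of Corollary 2.** The factor $e^{\sum_ia_id_i}$ only rescales rows and columns. Without it, $\psi$ is computed by a shallow ConvAC with $M=2$ and $D=1$, whose windows are the supports of the weight vectors. Maximal rank requires every pixel to lie in some window. The lower bound above did not use the assumption $D\ge M$, so it applies.

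For the upper bound, take the windows constructed above. That argument counted only grey units of the first layer, so it remains valid when the root has capacity $0$ in the flow network of app. A.2. Every balanced partition therefore has a perfect matching of pairs $(p_j,q_j)\in P\times Q$ that lie in distinct windows.

Let the unit of pair $j$ compute $1+e^{d_{p_j}+d_{q_j}}$, and set all other weights to zero. Each pair contributes a $2\times2$ matrix with determinant $(e-1)^2$, so the matricization is invertible. Its determinant is thus a nonzero analytic function of the parameters. There are finitely many partitions, so almost every choice of parameters works for all of them. ∎
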